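# The Value of Side Information in Stock Markets with Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an i.i.d. horse race, side information raises the optimal growth rate by the mutual information $I$, whatever the proportional transaction costs. We study how far this extends to long-only stock markets with bounded relative returns. Suppose the signal is a stationary Markov chain with spectral gap $\gamma$, and the returns are drawn from it through a memoryless channel. We prove that the informed investor exceeds the frictionless growth rate of the best constant rebalanced portfolio by at most $\eta I$, where $\eta$ is explicit and independent of the number of assets. When the volatility $\sigma$ and the cost $\lambda$ are small, relative returns are $O(\sigma)$, and $\lambda\gamma=o(\sigma)$, the factor is asymptotic to $\sigma^2/(\sigma^2+8\lambda\gamma)$, and this is best possible. If a single asset is log-optimal, $\eta I$ also bounds the gain over an uninformed investor who pays costs. In general it does not. For every cost and every bound $r\le1$ on the relative log returns, we construct an i.i.d. market with $O(r^{-1}\log(1/\epsilon))$ assets in which a very weak signal is worth at least $(1-\epsilon)I$.**

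***Index Terms*—Growth optimality, mutual information, proportional transaction costs, side information, spectral gap.**

## I. Introduction

This correspondence asks how much growth can be obtained from side information when every trade incurs a proportional cost. Iyengar and Cover [1, Theorem 6] showed that in an independent and identically distributed (i.i.d.) horse race the answer does not involve the costs. A race leaves all the wealth in the winner, so the investor must trade in any case, and acting on a signal costs nothing extra. In a stock market, the trades prompted by a signal may be the only ones.

The link between growth and information is due to Kelly [2], who found that side information in a frictionless race is worth the mutual information $I$. Barron and Cover [3] proved that $I$ is an upper bound in every frictionless i.i.d. market. Erkip and Cover [4] studied the growth obtained per bit of a description of the signal, and Permuter *et al.* [5] extended the bound of [3] to dependent sequences using directed information. It is remarked in [1] that the insensitivity to costs is special to horse races, but no substitute is given for other markets.

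Trading on a predictor in the presence of costs has been studied with other objectives. De Lataillade *et al.* [6] found the optimal threshold rule for one asset with linear costs and a position limit. Gârleanu and Pedersen [7] showed that quadratic costs reduce the weight placed on rapidly decaying signals, and Smerlak [8] bounded the value of a signal under price impact. We know of no earlier bound that lowers the constant of Barron and Cover to account for proportional costs.

We prove such a bound and show that it is asymptotically sharp. In the limit specified in Theorem 2, a nat of information buys at most

$$\frac{\sigma^2}{\sigma^2+8\lambda\gamma}$$

nats of growth beyond the best frictionless constant rebalanced portfolio. The proof expands wealth over sequences of assets, as in [9], [10], and charges switches against squared distances, in the manner of [11].

We then show that the identity of [1] can be approached at any cost and any volatility, if there are enough assets and the signal is weak enough. The idea of attaching a short-lived signal to trades that would be made anyway appears in Israelov and Katz [12]. The difficulty is to find an i.i.d. market with small returns whose optimal policy trades in nearly every period.

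Section II gives the model, the upper bound, and the matching examples. Section III constructs the markets in which information keeps almost its full value. Section IV lists what remains open.

## II. A Bound on the Value of Side Information

There are $m\ge2$ assets with price relative vectors $X_t\in(0,\infty)^m$, and a common cost rate $\lambda\in(0,1)$. Dollar holdings $h\in\mathbf R_+^m$ can be exchanged for $h'\in\mathbf R_+^m$ if

$$\sum_i h'(i)+\lambda\sum_i|h'(i)-h(i)|\le\sum_i h(i).\tag{1}$$

With equality, this is the model of [1]. The inequality allows wealth to be discarded, which never helps. A dollar moved between two assets arrives as $e^{-\kappa}$ dollars, where

$$\kappa=\log\frac{1+\lambda}{1-\lambda}.$$

All logarithms are natural.

The side information $\{Y_t\}$ is a stationary Markov chain on a standard Borel space. Given this chain, the $X_t$ are independent and $X_t$ has law $P(\cdot\mid Y_t)$. We write $I=I(X_t;Y_t)$. The chain has spectral gap at least $\gamma\ge0$, in the sense that

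$$\tfrac12E\big(f(Y_1)-f(Y_0)\big)^2\ge\gamma\operatorname{Var}f(Y_0)\tag{2}$$

for all bounded $f$. Reversibility is not required. If the pairs $(X_t,Y_t)$ are i.i.d., as in [1], we take $\gamma=1$. We assume that $E|\log X(1)|<\infty$ and that, for some $r,\sigma>0$ and all $i,j$,

$$\Big|\log\frac{X(i)}{X(j)}\Big|\le r\quad\text{a.s.},\qquad E\log^2\frac{X(i)}{X(j)}\le\sigma^2.\tag{3}$$

An uninformed policy trades at time $t$ knowing $X_1,\dots,X_{t-1}$. An informed policy also knows $Y_1,\dots,Y_t$. Both may randomize independently of the market. Let $S_n$ be the wealth after $n$ periods, starting from one dollar in a fixed portfolio. Let $g$ and $g_Y$ be the suprema of $\liminf_n n^{-1}E\log S_n$ over uninformed and informed policies, respectively. Finally, put

$$\Delta=g_Y-g,\qquad W=\max_bE\log(b\cdot X),$$

where $b$ ranges over probability vectors. Thus $\Delta$ is the value of the side information, and $W$ is the frictionless growth rate of the best constant rebalanced portfolio. The bound of [3] gives $g_Y-W\le I$.

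*Theorem 1:* Assume (2) and (3), and define

$$k=\min(\kappa,1),\qquad c=\gamma\Big(k-\frac{k^2}2\Big),\qquad v=e^{3r}\sigma^2+4cr.$$

Then

$$g_Y-W\le\eta I,\qquad\text{where }\eta=\frac{v}{v+4c}.\tag{4}$$

More generally, for every $\beta\ge1$,

$$g_Y-W\le\frac I\beta+\Big(1-\frac1m\Big)\Big[\frac{\beta-1}4e^{(\beta+2)r}\sigma^2-c\Big]_+.\tag{5}$$

*Remark 1:* If $r$, $\lambda$, and $\lambda\gamma r/\sigma^2$ tend to zero, then $\eta\sim\sigma^2/(\sigma^2+8\lambda\gamma)$.

*Proof:* We use Pinsker's inequality $\|P-P'\|_{\rm TV}^2\le D(P\|P')/2$ and the variational inequality

$$E_Pf\le D(P\|P')+\log E_{P'}e^f.\tag{6}$$

Fix a horizon $n$ and an informed policy that discards nothing. All estimates below are uniform in the policy, so we may condition on its randomization.

*Step 1: Following one dollar.* The trade at time $t$ is described by a stochastic matrix $Q_t$, where $Q_t(i,j)$ is the fraction of asset $i$ sent to asset $j$. If $h_0$ is the initial portfolio, then

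$$S_n=\sum_{j_0,\dots,j_n}h_0(j_0)\prod_{t=1}^nQ_t(j_{t-1},j_t)\,e^{-\kappa1\{j_t\ne j_{t-1}\}}X_t(j_t).\tag{7}$$

Given $(X_1^n,Y_0^n)$, draw a path $J_0^n$ with probability proportional to its term in (7). Call the joint law $P$. Let $\tilde P$ be the joint law when the path is instead drawn with probability $h_0(j_0)\prod_tQ_t(j_{t-1},j_t)$. Then

$$E\log S_n=\sum_t\big[E\log X_t(J_t)-\kappa P(J_t\ne J_{t-1})\big]-D(P\|\tilde P).$$

Since the policy is nonanticipating, $\tilde P$ can be generated in the order $Y_t,J_t,X_t$. In this order, the conditional law of $Y_t$ depends only on $Y_{t-1}$, and that of $X_t$ depends only on $Y_t$. The chain rule gives

$$D(P\|\tilde P)\ge\sum_t\big[I(Y_t;J_{t-1}\mid Y_{t-1})+I(X_t;J_t\mid Y_t)\big].$$

Choose $t$ uniformly from $\{1,\dots,n\}$, and write $(Y',J',Y,J,X)$ for $(Y_{t-1},J_{t-1},Y_t,J_t,X_t)$. The law of $(Y_{t-1},Y_t,X_t)$ does not depend on $t$. By convexity of relative entropy, the time averages of the two information terms are therefore at least $I'=I(Y;J'\mid Y')$ and $I(X;J\mid Y)$.

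Let $q(y)$ be the law of $J$ given $Y=y$. Applying (6) to $J$ given $(X,Y)$ yields

$$E\log X(J)-I(X;J\mid Y)\le E\log(q(Y)\cdot X).$$

Hence

$$\frac1nE\log S_n\le E\log(q(Y)\cdot X)-\kappa P(J\ne J')-I'.\tag{8}$$

The law of $J'$ given $Y'=y$ is within $1/n$ of $q(y)$ in total variation, because the two time averages share all but one term.

*Step 2: The cost of following the signal.* Let $\pi=Eq(Y)$. Regard the functions $x_j=X(j)/(\pi\cdot X)$ as fixed points of the Hilbert space $L^2(P_X)$. Since

$$|X(i)-X(j)|\le e^r(\pi\cdot X)\,\Big|\log\frac{X(i)}{X(j)}\Big|,$$

their mutual distances are at most $d=e^r\sigma$. Define

$$f(y)=\sum_jq_j(y)x_j,\qquad V=E\|f(Y)-1\|^2,\qquad\mathcal E=E\|f(Y)-f(Y')\|^2.$$

Here $Ef(Y)$ is the constant function $1$. Applying (2) to each coordinate of $f$ gives $\mathcal E\ge2\gamma V$. Jensen's inequality gives

$$V\le\frac12\sum_{i,j}\pi_i\pi_j\|x_i-x_j\|^2\le\frac{d^2}2\Big(1-\frac1m\Big).\tag{9}$$

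Every $\|x_j-f(y)\|^2$ lies in $[0,d^2]$, and the laws of $(J,Y)$ and $(J',Y')$ are within $1/n$ of each other. Therefore

$$\begin{aligned}
d^2P(J\ne J')&\ge E\|x_{J'}-f(Y)\|^2-E\|x_J-f(Y)\|^2\\
&=E\|x_{J'}-f(Y)\|^2-E\|x_{J'}-f(Y')\|^2+O(1/n)\\
&=\mathcal E-2E\big\langle x_{J'}-f(Y'),\,f(Y)-f(Y')\big\rangle+O(1/n).
\end{aligned}$$

We have $E[x_{J'}\mid Y']=f(Y')+O(1/n)$. By Pinsker's inequality,

$$E\big\|E[x_{J'}\mid Y',Y]-E[x_{J'}\mid Y']\big\|^2\le d^2I'/2.$$

The expected inner product is thus at most $d\sqrt{I'\mathcal E/2}+O(1/n)$. Using $\kappa\ge k$ and minimizing over $I'$, we obtain

$$\begin{aligned}
\kappa P(J\ne J')+I'&\ge\frac{k\mathcal E}{d^2}-\frac{k\sqrt{2I'\mathcal E}}d+I'-O(1/n)\\
&\ge\Big(k-\frac{k^2}2\Big)\frac{\mathcal E}{d^2}-O(1/n)\ \ge\ \frac{2cV}{d^2}-O(1/n).
\end{aligned}\tag{10}$$

*Step 3: The gain from following the signal.* The ratio $R=(q(Y)\cdot X)/(\pi\cdot X)$ lies in $[e^{-r},e^r]$. Under $P_X\times P_Y$ it has mean $1$ and variance $V$. For $\beta\ge1$, Taylor's theorem gives

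$$R^\beta\le1+\beta(R-1)+\tfrac12\beta(\beta-1)e^{\beta r}(R-1)^2.$$

Apply (6) to $\beta\log R$, with $P_X\times P_Y$ as the second measure. Since $E\log(\pi\cdot X)\le W$,

$$E\log(q(Y)\cdot X)-W\le\frac I\beta+\frac{\beta-1}2e^{\beta r}V.\tag{11}$$

Combining (8)–(11) and letting $n\to\infty$ proves (5).

For (4), take $\beta=1+4c/v$. Then $(\beta-1)r<1$ and

$$e^{(\beta-1)r}\le\frac1{1-4cr/v}=\frac v{e^{3r}\sigma^2}.$$

The expression in brackets in (5) is therefore at most zero. □

*Corollary 1:* Under the conditions of Theorem 1,

$$\Delta\le\eta I+\frac{\lambda e^r\sigma}{1-\lambda}.\tag{12}$$

If $W$ is attained by a single asset, then $\Delta\le\eta I$.

*Proof:* If one asset attains $W$, holding it shows that $g\ge W$. In general, rebalance in every period to a portfolio $b$ attaining $W$. The opening portfolio $z$ satisfies

$$E\|z-b\|_1\le\sum_{i,j}b(i)b(j)\,E\frac{|X(i)-X(j)|}{b\cdot X}\le e^r\sigma.$$

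The fraction $w$ of wealth that survives the trade satisfies

$$1-w=\lambda\|wb-z\|_1\le\lambda w\|b-z\|_1+\lambda(1-w).$$

Thus $-\log w\le(1-w)/w\le\lambda\|b-z\|_1/(1-\lambda)$, and

$$g\ge W-\frac{\lambda e^r\sigma}{1-\lambda}.\tag{13}$$

Both claims now follow from (4). □

*Example 1:* Suppose the pairs $(X_t,Y_t)$ are i.i.d., with $\sigma=0.01$, $r=0.05$, and $\lambda=0.001$. Suppose also that one of the assets, such as an index fund, is log-optimal. Then $\Delta\le0.061\,I$ for every signal and every number of assets. In a horse race with the same costs, $\Delta=I$. □

The next result shows that the constant in Remark 1 cannot be improved.

*Theorem 2:* Fix $m\ge2$. Let $s\to0$ and $\lambda\to0$, and let $\gamma\in(0,1]$ vary so that $\lambda\gamma/s\to0$. There are markets with $m$ assets and $I>0$, satisfying (2) and (3) with $\sigma^2\sim2s^2$ and $r\sim2s$, for which

$$g_Y-W=(1+o(1))\,\frac{\sigma^2}{\sigma^2+8\lambda\gamma}\,I.$$

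When $\gamma=1$, the pairs $(X_t,Y_t)$ are i.i.d. and $\Delta\ge g_Y-W$.

*Proof:* Fix a probability vector $\pi$ with $\tau=\sum_j\pi_j(1-\pi_j)>0$. Let $1\le\beta\le1/(4s)$. For $\xi\in\{-1,1\}^m$, put

$$X(j)=1+s(\xi_j-\pi\cdot\xi),\qquad P(\xi\mid Y=j)=2^{-m}\big(1+\beta(X(j)-1)\big).$$

In each period, $Y$ is redrawn from $\pi$ with probability $\gamma$ and is otherwise unchanged. Then (2) holds with equality.

Since $\pi\cdot X=1$, the marginal law of $\xi$ is uniform. Hence $EX(j)=1$ for all $j$, so $W=0$. The stated values of $\sigma$ and $r$ follow from $X(i)-X(j)=s(\xi_i-\xi_j)$.

Let $E_0$ denote expectation under $P_X\times P_Y$. The variable $U=X(Y)-1$ satisfies $|U|\le2s$, $E_0U=0$, and $E_0U^2=s^2\tau$. Thus

$$I=E_0\big[(1+\beta U)\log(1+\beta U)\big]=\tfrac12\beta^2s^2\tau\,(1+O(\beta s)).\tag{14}$$

The policy that keeps all its wealth in asset $Y_t$ switches with probability $\gamma\tau$. Therefore

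$$g_Y\ge E_0\big[(1+\beta U)\log(1+U)\big]-\kappa\gamma\tau=s^2\tau\big(\beta-\tfrac12+O(\beta s)\big)-\kappa\gamma\tau.\tag{15}$$

Take $\beta=1+2\kappa\gamma/s^2$. Then $\beta s\to0$, and (14) and (15) give $g_Y\ge(1-o(1))I/\beta$. Theorem 1 and Remark 1 give the matching upper bound. If $\gamma=1$, the pairs are i.i.d., and so $g\le W$. □

When $\gamma=1$, the cost $\kappa\sum_j\pi_j(1-\pi_j)$ paid in (15) is the horse race loss found in [1], with the signal in the role of the winner. The same examples determine the whole limiting tradeoff between information and growth.

*Corollary 2:* Fix $m\ge2$ and $\rho,\iota>0$, and let $\lambda=\rho\sigma^2$. Let $\Delta^*(\sigma)$ be the supremum of $\Delta$ over i.i.d. pairs with $m$ assets that satisfy (3) with $r=2\sigma$ and have $I\le\iota\sigma^2$. Then

$$\lim_{\sigma\to0}\frac{\Delta^*(\sigma)}{\sigma^2}=\max_{0\le\tau\le1-1/m}\Big\{\sqrt{\iota\tau}-\Big(\frac14+2\rho\Big)\tau\Big\}.$$

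*Proof:* Let $\tau>0$ be the maximizer and put $\beta=2\sqrt{\iota/\tau}$. Either $\beta=1+8\rho$, or $\beta>1+8\rho$ and $\tau=1-1/m$. In both cases the maximum equals

$$\frac\iota\beta+\Big(1-\frac1m\Big)\Big(\frac{\beta-1}4-2\rho\Big).$$

The upper bound follows from (5) and (13), because $\lambda\sigma=o(\sigma^2)$.

For the lower bound, use (14) and (15) with these values of $\tau$ and $\beta$, with $\gamma=1$, and with $s=(1-\delta)\sigma/\sqrt2$. For fixed $\delta\in(0,1)$, the constraints hold once $\sigma$ is small. Let $\sigma\to0$ and then $\delta\to0$. □

## III. Markets in Which Information Keeps Its Value

In this section the pairs $(X_t,Y_t)$ are i.i.d. The bound $\Delta\le I$ of [3] then survives the costs. To see this, average the holdings of an informed policy over an independent copy of the signal sequence. Since (1) is a convex constraint, the result is an uninformed policy, with some wealth $\bar S_n$. The ratio $S_n/\bar S_n$ has mean one when signals and returns are independent, so (6) gives $E\log(S_n/\bar S_n)\le nI$.

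No assumption on the size of the returns or of the costs can improve this constant.

*Theorem 3:* Let $\lambda\in(0,1)$, $r\in(0,1]$, and $\epsilon\in(0,1/2)$. There are finitely valued i.i.d. pairs $(X_t,Y_t)$ with

$$m\le55r^{-1}\log(80/\epsilon)+3$$

assets such that $|\log(X(i)/X(j))|\le r$ for all $i,j$, and

$$\Delta\ge(1-\epsilon)I>0.$$

*Remark 2:* We may take $\sigma=r$ in these markets, so $\eta\to0$ as $r\to0$ with $\lambda$ fixed. The additive term in (12) therefore cannot be deleted.

We first build a base market without side information. Put $a=e^{r/5}<5/4$ and $C=e^{2\kappa}$. Asset $0$ has price relative $1$. The price relatives $Z(1),\dots,Z(N)$ of the other assets are independent copies of a variable

$$Z\in\{a,a^{-4}\},\qquad EZ=1+\mu.$$

We let $\mu\downarrow0$ with $\lambda,r,N$ fixed. The letter $K$ denotes positive constants that depend only on $\lambda,r,N$ and may change from line to line. Let $g^\circ\ge0$ be the optimal growth rate of this market.

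We measure wealth by its value $L=h(0)+e^{-\kappa}\sum_{i\ge1}h(i)$ after conversion to asset $0$. This does not affect growth rates. The weight of asset $i\ge1$ is $e^{-\kappa}h(i)/L$. Let $z,b\in\mathbf R_+^N$ be the weights before and after a trade, and write $|b|=\sum_ib(i)$. The trade multiplies $L$ by a factor $w\in[1/C,1]$. Its total sales and purchases of assets $1,\dots,N$ are

$$A=\sum_i(z(i)-wb(i))_+,\qquad B=\sum_i(wb(i)-z(i))_+.$$

Per unit of $L$, the sales pay for $A$ dollars of other assets, while the purchases amount to $\sqrt C\,B$ dollars. Thus asset $0$ is sold exactly when $A<\sqrt C\,B$. Computing the new value of $L$ in the two cases gives

$$1-w=(C-1)B-(C-\sqrt C)M,\qquad M=\min(B,A/\sqrt C).\tag{16}$$

The market then multiplies $L$ by $\Omega$ and produces new weights $z'$, where

$$\Omega=1+\sum_ib(i)(Z(i)-1),\qquad z'(i)=b(i)Z(i)/\Omega.$$

By a stationary policy we mean a two-sided stationary process $(z_t,b_t,Z_t)$ that obeys these dynamics, with $Z_t$ independent of everything up to and including $b_t$. Its growth rate is $E\log w+E\log\Omega$.

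There is an ergodic stationary policy with growth rate $g^\circ$. Indeed, take the time-averaged laws of $(z_t,b_t)$ under nearly optimal policies with horizons tending to infinity. The state space is compact, and the reward and dynamics are continuous. A weak limit is therefore invariant for the chain that draws $b$ from its conditional law given $z$, and has mean reward at least $g^\circ$. Each ergodic component is an admissible policy after one initial trade, so almost every component has mean reward exactly $g^\circ$.

*Lemma 1:* As $\mu\downarrow0$, every optimal stationary policy sells some of asset $0$ in a given period with probability at least $1-(1-r/55)^N-o(1)$.

*Proof:* We compare all stationary policies with the solution of a problem for one small position. Every $o(\cdot)$ below is uniform over stationary policies.

*Step 1: The marginal value of a small position.* Let $\nu=\operatorname{Var}Z$, which has a positive limit, and define

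$$T\psi(y)=E[Z\psi(yZ)]-\nu y,\qquad y>0.$$

Iterate $\psi\mapsto\min\{C,\max(1,T\psi)\}$ starting from $\psi\equiv1$. (A truncated recursion of this kind also appears in [6].) The iterates increase pointwise and are nonincreasing in $y$. Their limit $\psi$ is a nonincreasing fixed point, and $T\psi$ is strictly decreasing.

The fixed point equation forces $\psi(0+)=C$, so $T\psi(0+)>C$. Hence there are $0<\ell\le u<\infty$ such that $T\psi>C$ on $(0,\ell)$, $T\psi=\psi\in(1,C)$ on $(\ell,u)$, and $T\psi<1$ on $(u,\infty)$.

Put $\phi(y)=\psi(y)-\psi(ay)\ge0$, $p_+=aP(Z=a)$, and $p_-=a^{-4}P(Z=a^{-4})$. Then

$$T\psi(y)-\psi(y)=\mu\psi(y)-\nu y-p_+\phi(y)+p_-\sum_{j=1}^4\phi(a^{-j}y).\tag{17}$$

By strict convexity of $x\log x$, we have $p_+-4p_-=E[Z\log_aZ]\ge1/K$.

Where $\psi=1$ we have $\phi=0$. Where $\psi>1$, (17) is nonnegative, so

$$p_+\phi(y)+\nu y\le C\mu+4p_-\sup\phi.$$

Thus $\sup\phi\le K\mu$, and

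$$u\le K\mu,\qquad|\psi(y)-\psi(y')|\le K\mu\big(1+|\log(y/y')|\big),\qquad\ell\le e^{-1/(K\mu)}.\tag{18}$$

The last bound follows from the other two, since $\psi(\ell/2)-\psi(2u)=C-1$.

For $y>\ell$, (17) is nonpositive, so $p_+\phi(y)\ge\mu-\nu y$. Taking $y\downarrow\ell$ and $y=\mu/(2\nu)$ gives

$$\psi\le C-\mu/K\ \text{ on }(a\ell,\infty),\qquad\psi\ge1+\mu/K\ \text{ on }(0,\mu/(2\nu)].\tag{19}$$

Let $\Psi(y)=\int_0^y(\psi-1)$ and $G=\int_0^\ell(T\psi-C)\le C\mu\ell$. Define $H$ by

$$G-H(y)=\int_0^y(T\psi-\psi)=\mu y-\tfrac\nu2y^2+E\Psi(yZ)-\Psi(y).\tag{20}$$

Then $H\ge0$, and $H=0$ on $[\ell,u]$. For $y<\ell/a$ we have $T\psi-\psi=C\mu-\nu y\ge\mu/2$. For $y>u$ we have $\psi-T\psi\ge\nu(y-u)$. Therefore

$$H(y)\ge\mu\ell/K\ \text{ for }y\le a^{-3/2}\ell,\qquad H(y)\ge\tfrac\nu2(y-u)_+^2\ \text{ for all }y.\tag{21}$$

*Step 2: An identity for stationary policies.* Define the holding and trading losses

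$$\mathcal H=\sum_iH(b(i)),\qquad\Theta=(C-1)B-\sum_i\big[\Psi(wb(i))-\Psi(z(i))\big].$$

We say that asset $i$ is traded at the levels between $z(i)$ and $wb(i)$. Then $\Theta$ is the integral of $C-\psi$ over the levels bought, plus the integral of $\psi-1$ over the levels sold. In particular $\Theta\ge0$, and (19) gives

$$B\le Na\ell+K\Theta/\mu,\qquad A\le K\Theta/\mu+\sum_iz(i)\,1\{z(i)>\mu/(2\nu)\}.\tag{22}$$

For a stationary policy, put

$$\Gamma=E(\mathcal H+\Theta),\qquad U=E\sum_ib(i)^2,\qquad\Xi=\mu\ell+\Gamma+U.$$

Since $E|z|^2\le KU$, (22) gives $EA\le K\Xi/\mu$. Stationarity gives

$$\mu E|b|-KU\le E|z'|-E|b|=E|z|-E|b|\le EA.$$

Hence $E|b|\le K\Xi/\mu^2$. Together with (22), this shows that

$$\mu^2EB+\mu^4E|b|+\mu^4E|z|=o(\Xi).\tag{23}$$

By (18), $y(\psi(y)-1)\le K\mu^2$ for all $y$, and $\psi(y)-1\le\sqrt\mu$ for $y\ge\mu^4/K$. Also $1-w\le CB$ and $|\Omega-1|\le K|b|$. It follows that

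$$\begin{aligned}
|\Psi(b(i))-\Psi(wb(i))|&\le K\mu^2B,\\
|\Psi(z'(i))-\Psi(b(i)Z(i))|&\le K\sqrt\mu\,|b|^2+K\mu^4|b|.
\end{aligned}$$

For the second line, treat $b(i)\ge\mu^4$ and $b(i)<\mu^4$ separately. Both right sides have expectation $o(\Xi)$.

Let $\Lambda=E[\mu|b|-(C-1)B]$. Sum (20) at the points $b(i)$, subtract $\Theta$, and use $E\Psi(z'(i))=E\Psi(z(i))$. The result is

$$\Lambda-\tfrac\nu2U=NG-\Gamma+o(\Xi).\tag{24}$$

Repeat the calculation with $2\Psi(y/2)$ in place of $\Psi(y)$, using (20) at $b(i)/2$ and dropping the nonnegative losses. The same error estimates give

$$\Lambda-\tfrac\nu4U\le2NG+o(\Xi).$$

Subtracting (24) yields $\nu U/4\le NG+\Gamma+o(\Xi)$. Thus, for small $\mu$,

$$\Xi\le K(\mu\ell+\Gamma).\tag{25}$$

*Step 3: An optimal policy has negligible losses.* We first bound the growth of any stationary policy. Use $\log(1+x)\le x-x^2/(2\max(1,1+x))$ and $\Omega-1\le|b|/4$ to get

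$$E[\log\Omega\mid b]\le\mu|b|-\frac\nu2\sum_ib(i)^2+\frac\nu8|b|\sum_ib(i)^2.$$

If $|b|\le\sqrt\mu$, the last term is at most $K\sqrt\mu\sum_ib(i)^2$. Otherwise (21) and $u\le K\mu$ give $\mathcal H\ge(\nu/4)\sum_ib(i)^2$, and the last term is at most $\mathcal H/2$.

Next we bound the term $M$ in (16), which is the saving from trading directly between risky assets. It vanishes if $z=0$. Otherwise let $y=\mu^4|z|$. At least $B-Ny$ is bought at levels above $y$, and all sales are at levels at most $|z|$. By (18),

$$\begin{aligned}
\Theta&\ge(C-\psi(y))(B-Ny)+(\psi(|z|)-1)A\\
&\ge\big(C-1-K\mu\log(1/\mu)\big)M-CNy.
\end{aligned}$$

Since $C-\sqrt C<C-1$, this gives $(C-\sqrt C)M\le(1-1/K)\Theta+K\mu^4|z|$. Now use $\log w\le w-1$, (16), and (23)–(25). Every stationary policy has growth rate at most

$$NG-\Gamma/K+o(\mu\ell+\Gamma).\tag{26}$$

For a lower bound, let $b(i)$ be the point of $[\ell,u]$ nearest to $z(i)$. This rule is feasible because $Nu<1$, and it has a stationary law by compactness and continuity. It has $\mathcal H=0$ and $B\le N\ell$. The only traded levels that contribute to $\Theta$ lie in the intervals $[wb(i),b(i)]$, so $\Theta\le K\ell|b|$. By (18), (23), and (25), $\Gamma=o(\mu\ell)$. Since $|b|\le K\mu$, we also have

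$$\log w\ge-(C-1)B-K\ell^2,\qquad E\log\Omega\ge\mu E|b|-\tfrac\nu2U-K\mu U.$$

Thus (24) gives $g^\circ\ge NG-o(\mu\ell)$. Comparing this with (26), we find that every optimal stationary policy satisfies

$$\Gamma=o(\mu\ell),\qquad U\le K\mu\ell.\tag{27}$$

*Step 4: Some asset is nearly always being bought.* Consider an optimal stationary policy. By (27), the probability that some $z(i)$ exceeds $\mu/(2\nu)$ is at most $K\ell/\mu$, which tends to zero. From (21), (22), and (27),

$$A/\ell\to0,\quad w\to1,\quad\Omega\to1\quad\text{in probability},\qquad P\big(b(i)\le a^{-3/2}\ell\big)\to0.\tag{28}$$

Fix $i$. Purchases above the level $a\ell$ total at most $K\Theta/\mu$, so

$$b_t(i)\le\max\{a\ell,\ b_{t-1}(i)Z_{t-1}(i)\}+e_t,$$

where $e_t=K(\Theta_t/\mu+|b_{t-1}|^2+B_t|b_t|)$. By (22) and (27), $Ee_t=o(\ell)$.

Put $\Pi_j=Z_{t-1}(i)\cdots Z_{t-j}(i)$, with $\Pi_0=1$. For small $\mu$ we have $E\sqrt Z\le1-1/K$, so $\Pi_j\to0$ almost surely. Iterating backward gives

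$$b_t(i)\le a\ell\sup_{j\ge0}\Pi_j+\sum_{j\ge0}\Pi_je_{t-j}.$$

Since $\Pi_j$ is independent of $e_{t-j}$, the square root of the last sum has expectation at most $\sum_j(E\sqrt Z)^j\sqrt{Ee_t}=o(\sqrt\ell)$. That sum is therefore $o(\ell)$ in probability.

The process $\sqrt{\Pi_j}$ is a nonnegative supermartingale, and $\Pi_j$ is an integer power of $a$. The maximal inequality gives

$$P\big(\sup_j\Pi_j=1\big)\ge1-a^{-1/2}\ge r/11.$$

Also $P(Z=a^{-4})\to(a-1)/(a-a^{-4})\ge1/5$. Hence the events

$$F_i=\{\sup_j\Pi_j=1,\ Z_t(i)=a^{-4}\},\qquad i=1,\dots,N,$$

each have probability at least $r/55-o(1)$. They are independent, because they concern the returns of different assets.

On $F_i$, outside an event of vanishing probability, $b_t(i)\le a^2\ell$. By (28), we then have

$$z_{t+1}(i)\le(1+o(1))a^{-2}\ell,\qquad w_{t+1}b_{t+1}(i)\ge(1-o(1))a^{-3/2}\ell.$$

Thus $B_{t+1}\ge\ell/K>A_{t+1}$, and asset $0$ is sold. □

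*Proof of Theorem 3:* Take $N=\lceil55r^{-1}\log(80/\epsilon)\rceil$, and choose an ergodic optimal stationary policy for the base market. Write its trades as matrices $Q_t$, with no asset both bought and sold, and let $S_n^\circ$ be its wealth. Let $p_t$ be the fraction of the sum (7) that comes from paths with $j_t=0$.

We first show that $p_t$ is usually near one. Multiply the returns of assets $1,\dots,N$ by $e^\mu$ and issue the same orders $Q_t$. By Jensen's inequality in (7), the log wealth becomes at least $\log S_n^\circ+\mu\sum_t(1-p_t)$. In this modified market, a portfolio with risky weights $b$ has expected log return at most $K\mu|b|-|b|^2/K\le K\mu^2$, even without costs. Since $g^\circ\ge0$,

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nE(1-p_t)\le K\mu.\tag{29}$$

Fix $\mu$ so small that the right side of (29) is at most $\epsilon/4$ and the probability in Lemma 1 is at least $1-\epsilon/40$. Call period $t$ *good* if $1-Q_t(0,0)\ge\zeta$. Fix $\zeta\in(0,1/2)$ so that a period is good with probability at least $1-\epsilon/20$, and put $\delta=\tanh(\zeta/8)$.

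Now replace asset $0$ by two assets with price relatives $1+s\xi_t$ and $1-s\xi_t$. The pairs $(\xi_t,Y_t)$ are i.i.d. and independent of the base market. Both coordinates are uniform signs, and $E[\xi_t\mid Y_t]=s\delta Y_t$. We let $s\to0$. For small $s$, all price relatives lie in $[a^{-4},a]$, which gives the required bound $r$. Moreover,

$$I=\tfrac12s^2\delta^2+O(s^4).$$

*The uninformed investor.* Given an uninformed policy in the new market, average its holdings over $\{\xi_t\}$ and merge the two new assets. Both operations preserve (1). The merged holding has price relative $1$, since $\xi_t$ has mean zero and is independent of the trade at time $t$. We obtain a policy for the base market whose wealth is the average of the original wealth. Jensen's inequality gives $g\le g^\circ$.

*The informed investor.* Treat the two new assets as a single account, simulate the base policy, and issue its orders $Q_t$. Write the ratio of the two holdings as $e^{2\omega}$, starting from $\omega=0$. If the account is empty, keep $\omega$ on paper and use it to divide later deposits.

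A price move changes $\omega$ by at most $2s$. In a good period, the investor can change $\omega$ by any amount up to $\zeta/2$, merely by choosing which of the two assets to sell. This is because each asset's share of the account then grows by a factor of at most $e^\zeta\le1/(1-\zeta)$. Within this limit, move $\omega$ as close as possible to $Y_t\zeta/8$. In other periods, buy and sell the two assets in proportion to their holdings. No additional cost is incurred.

Let $\omega_t$ be the value after trading, and put $D_t=(|\omega_t|-\zeta/8)_+$. Then

$$D_t\le\big(D_{t-1}+2s-\tfrac\zeta2\,1\{t\text{ is good}\}\big)_+,$$

and so

$$D_t\le\sup_{j\ge0}\big(2sj-\tfrac\zeta2\,\#\{\text{good periods among }t-j+1,\dots,t\}\big).$$

The law of the right side does not depend on $t$. By the ergodic theorem, it tends to zero almost surely as $s\to0$.

Thus, with probability $1-o(1)$ uniformly in $t$, we have $|\omega|\le\zeta/4$ before trading. On this event, $d_t=\tanh\omega_t$ equals $\delta Y_t$ in a good period, and $|d_t|\le2\delta$ in any other period. Therefore

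$$E(d_t-\delta Y_t)^2\le9\delta^2\epsilon/20+o(1).\tag{30}$$

The account has price relative $1+sd_t\xi_t$. Jensen's inequality in (7) gives

$$\log S_n\ge\log S_n^\circ+\sum_{t=1}^np_t\log(1+sd_t\xi_t).$$

Condition on the whole base process, on $Y_1^t$, and on $\xi_1^{t-1}$. These determine $p_t$ and $d_t$. The conditional mean of the logarithm is

$$\tfrac12\log(1-s^2d_t^2)+s\delta Y_t\operatorname{artanh}(sd_t)=\tfrac12s^2\big(\delta^2-(d_t-\delta Y_t)^2\big)+O(s^4).$$

Using $0\le p_t\le1$, (29), and (30), we conclude that

$$\Delta\ge g_Y-g^\circ\ge\tfrac12s^2\delta^2\Big(1-\frac\epsilon4-\frac{9\epsilon}{20}-o(1)\Big).$$

For small $s$, this is at least $(1-\epsilon)I$. □

## IV. Conclusion

In a horse race, a signal is worth its mutual information because the necessary trades are already being paid for. Our results give two counterparts for stock markets. When a single asset is log-optimal, a Markov signal is worth at most $\eta I$. The factor $\eta$ depends on the costs, the size of the returns, and the spectral gap, and it does not depend on the number of assets. When many small positions keep the investor trading, a very weak i.i.d. signal can recover any fraction less than one of its mutual information, however small the returns and however large the costs.

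Several questions remain. The constant $\eta$ is shown to be sharp only in the limit of Theorem 2, and we do not know the best constant for fixed $\sigma$, $r$, and $\lambda$. Theorem 1 assumes that returns are independent given the signals, so it does not cover general signals driven by past returns. Finally, we have not shown that the number of assets in Theorem 3 must grow as $r\to0$.
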